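\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Error Estimates for Kernel Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Slicing reduces sums of a radial kernel in dimension $d$ to one-dimensional sums.
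Rux, Hertrich and Neumayer compute the one-dimensional kernel as a $K$-term cosine series by least squares and bound the resulting error.
We determine the exact order of this error, jointly in $K$ and $d$.
For slicing functions of Sobolev smoothness $r$, the worst case $L^2$-error is of order $d^{1/4-r/2}K^{-\min\{r,\,d/2+1\}}$.
For $r<d/2+1$, the rate $K^{-r}$ persists, with a constant independent of $d$, if only the kernel itself has smoothness $r$ and no slicing function exists.
We also find the optimal rates under a norm constraint and the best dimension-free bound for the slicing operator on $H^1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning algorithms spend most of their time on sums $\sum_n w_nF(\|x_n-y\|)$, which have to be evaluated at a large number of points $y\in\R^d$.
For $d=1$, fast Fourier summation \cite{PSN2004} does this at a cost that is linear in the number of points.
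Slicing \cite{H2024} carries this speed over to large $d$.
It uses a function $f$ with
\begin{equation}\label{eq:slicing}
F(\|x\|)=\cS_d[f](\|x\|)\coloneqq\E\, f(|\langle\xi,x\rangle|),\qquad \xi\text{ uniformly distributed on }\mathbb S^{d-1},
\end{equation}
and replaces the expectation by an average over $P$ directions.
After rescaling the data, only $\|x\|\le1$ matters.

The \emph{slicing function} $f$ is often unknown, and it need not exist.
Rux, Hertrich and Neumayer \cite{RHN2025} therefore fit $\cS_d[g]$ to $F$, where $g$ is a cosine polynomial with $K$ terms.
The quality of this fit in a function space $\cH$ on $[0,1]$ is the \emph{forward error}
\begin{equation}\label{eq:E}
E_{K,d}(F)_\cH\coloneqq\min_{g\in\cG_K}\|F-\cS_d[g]\|_\cH,\qquad
\cG_K\coloneqq\operatorname{span}\{\cos(\pi k\,\cdot):0\le k<K\}.
\end{equation}
They bound the operator norm of $\cS_d$ in \cite[Thm.~5]{RHN2025} and deduce their convergence result \cite[Prop.~13]{RHN2025}: if $F=\cS_d[f]$ with $f(|\cdot|)\in H^r([-1,1])$, then
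\begin{equation}\label{eq:old}
E_{K,d}(F)_{L^2}\le C K^{-\frac{r(d-1)}{d-1+2r}}\qquad\text{and}\qquad
E_{K,d}(F)_{H^1}\le C K^{-\frac{(r-1)(d-3)}{d-3+2r}}.
\end{equation}
The constants in their proof grow at least like $2^{d/2}$.
Moreover, the existence of a bounded $f$ forces $F$ to have $\lfloor d/2\rfloor-1$ continuous derivatives away from zero \cite[Thm.~2.3]{RQS2025}.
Both are serious restrictions for $d=1000$, where the method is applied.

\paragraph{Contribution and Outline}
Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
E_{K,d}(\cS_d[f])_\cH\le C_r\, d^{\frac14-\frac r2}\,K^{\sigma-\min\{r,\frac d2+1\}}\|f\|_{H^r},\qquad K\ge r/2,
\end{equation}
where $\sigma=0,\frac12,1$ for $\cH=L^2,L^\infty,H^1$.
A matching lower bound holds for all $K$ and $d$, with a constant that again depends only on $r$.
For instance, the $L^2$-rate for $d=r=3$ improves from $K^{-3/4}$ to $K^{-5/2}$, and the constant decays in $d$ instead of growing exponentially.
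The theorem also gives the exact worst case order under the sole assumption $F(|\cdot|)\in H^r([-1,1])$.
For $r<d/2+1$, this order is $K^{\sigma-r}$, uniformly in $d$.

Section~\ref{sec:background} contains the background.
In Section~\ref{sec:operator}, we invert $\cS_d$ by a contour integral and sharpen the norm bounds of \cite[Thm.~5]{RHN2025}.
Section~\ref{sec:construction} gives two constructions of approximants, one for $K$ large compared with $d$ and one for the opposite case.
In Section~\ref{sec:error}, we prove the main theorem and bound the mean square error of the regularized method.
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

We first place our results and tools in the literature and then fix the notation.

\subsection{Related Literature}

\paragraph{Slicing}
Kernel summation by slicing is due to Hertrich \cite{H2024}.
The inversion of \eqref{eq:slicing} by Fourier transforms and fractional derivatives is studied in \cite{RQS2025}.
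Variance bounds and quasi Monte Carlo directions for exact pairs $(F,f)$ can be found in \cite{HJQ2025}, and signed random Fourier features for indefinite kernels in \cite{WLC2026}.
The work closest to ours is \cite{RHN2025}, and we know of no later improvement of \eqref{eq:old}.
For $f$ that is smooth as a periodic function, \cite{RHN2025} also notes the rates $K^{-r}$ in $L^2$ and $K^{1-r}$ in $H^1$, with constants of order $d^{1/2}$ and $d^{1/4}$.
We do not assume periodicity.

\paragraph{Approximation Theory}
The functions in $\cS_d[\cG_K]$ are finite Schl\"omilch sums, that is, combinations of Bessel functions with equispaced frequencies \cite[Ch.~XIX]{W1944}.
The difficulty here is that the order $d/2-1$ of these functions is unbounded.
We adapt two known techniques.
The first is to insert a multiplier into a sampling series and to write the truncation error as a contour integral, see \cite{SS2007,YT1966}.
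The second is \emph{Taylor domination}, which bounds all Taylor coefficients of a function by the first few and goes back to Tur\'an's lemma, see \cite{BY2013,FGY2019}.

\subsection{Notations}

Throughout, $d\ge3$, $K\ge1$ and $r\ge1$ are integers, and
\[
m\coloneqq\tfrac{d-1}2,\qquad r_d\coloneqq\min\{r,\tfrac d2+1\}=\min\{r,m+\tfrac32\}.
\]
We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.
Subscripts list \emph{all} parameters on which $C$ may depend.
Function spaces refer to $[0,1]$ unless stated otherwise.
The pair $(\cH,\sigma)$ is one of
\[
(L^2,0),\qquad(L^\infty,\tfrac12),\qquad(H^1,1).
\]
Thus $\sigma=\frac12-\frac1p$ if $\cH=L^p$.
For complex valued $F$, we allow complex coefficients in \eqref{eq:E}. This does not change the value for real $F$.
Since $E_{K,d}(\cdot)_\cH$ is a continuous seminorm on $\cH$, it satisfies the triangle inequality for integrals.

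Let $H^r_\e$ be the space of all $F$ with $F(|\cdot|)\in H^r([-1,1])$, equipped with the norm $\|F\|_{H^r}^2=\sum_{k\le r}\|F^{(k)}\|_{L^2}^2$.
Note that $H^1_\e=H^1$.
Higher order reflection at $\pm1$ and a cutoff extend $F\in H^r_\e$ to an even function on $\R$, boundedly in all $H^k$ with $k\le r$.
Fourier inversion then gives a real function $\hat F$ with
\begin{equation}\label{eq:rep}
F(s)=\int_0^\infty\hat F(\omega)\cos(\omega s)\d\omega,\qquad
\int_0^\infty(1+\omega)^{2k}\hat F(\omega)^2\d\omega\lesssim_r\|F\|_{H^k}^2
\end{equation}
for $1\le k\le r$.
Plancherel's theorem for $L^2$ and $H^1$, and the Cauchy--Schwarz inequality for $L^\infty$, show that
\begin{equation}\label{eq:tail}
\Big\|\int_\Omega^\infty\hat F(\omega)\cos(\omega\,\cdot)\d\omega\Big\|_\cH\lesssim_r\Omega^{\sigma-k}\|F\|_{H^k},\qquad \Omega>0,\ 1\le k\le r.
\end{equation}

\section{The Slicing Operator}\label{sec:operator}

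Let $T_d$ be the modulus of the first coordinate of $\xi$.
Its density on $[0,1]$ is $\varrho_d(t)=c_d(1-t^2)^{m-1}$ with $c_d=2\Gamma(d/2)/(\sqrt\pi\,\Gamma(m))$, and
\[
\cS_d[f](s)=\E f(T_ds)=\int_0^1f(ts)\varrho_d(t)\d t.
\]
The beta integral gives the moments
\begin{equation}\label{eq:moments}
\mu_d(\alpha)\coloneqq\E T_d^\alpha=\frac{\Gamma(\frac d2)\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac{d+\alpha}2)}\asymp_\alpha d^{-\alpha/2},\qquad\alpha>-1.
\end{equation}
In particular, $\mu_d(2j+2)/\mu_d(2j)=(2j+1)/(2j+d)$ and $\mu_d(1)\le\mu_d(2)^{1/2}=d^{-1/2}$.
For $\zeta\in\C$, we have $\cS_d[\cos(\zeta\,\cdot)]=\eta_d(\zeta\,\cdot)$ with the normalized Bessel function
\begin{equation}\label{eq:eta}
\eta_d(z)=\frac{c_d}2\int_{-1}^1(1-t^2)^{m-1}\e^{\i zt}\d t=\sum_{j=0}^\infty(-1)^j\mu_d(2j)\frac{z^{2j}}{(2j)!}.
\end{equation}

\subsection{Inversion by a Contour Integral}

The usual inversion formula for $\cS_d$ involves a derivative of order $m$.
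The following formula uses complex frequencies instead, which lets us track the dependence on $d$.

\begin{proposition}\label{prop:inversion}
Let $\omega\ge0$, and let $\gamma$ be the curve of all $\zeta\in\C$ at distance $d$ from $[-\omega,\omega]$.
There is a complex measure $\nu$ on $\gamma$ with
\[
\cos(\omega s)=\int_\gamma\eta_d(\zeta s)\d\nu(\zeta)\quad\text{for all }s\in\R,\qquad|\nu|(\gamma)\le3^d\Big(1+\frac\omega d\Big)^m.
\]
\end{proposition}

\begin{proof}
For $|x|<1$, let $Q(x)\coloneqq\sum_{j\ge0}x^j/\mu_d(2j)={}_2F_1(1,\frac d2;\frac12;x)$.
Euler's transformation ${}_2F_1(a,b;c;x)=(1-x)^{c-a-b}{}_2F_1(c-a,c-b;c;x)$ and $\frac1{1-2j}=1-\frac{2j}{2j-1}$ give
\[
Q(x)=\frac1{(1-x)^{m+1}}\sum_{j=0}^\infty\binom mj\frac{(-x)^j}{1-2j}
=\frac1{1-x}+\frac{2mx}{(1-x)^{m+1}}\int_0^1(1-xt^2)^{m-1}\d t.
\]
Hence $Q$ extends holomorphically to $\C\setminus[1,\infty)$.
As $m\ge1$ and $2m+1=d$, it satisfies $|Q(x)|\le d(1+|x|)^m|1-x|^{-m-1}$ there.
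We orient $\gamma$ positively and set
\[
\mathrm d\nu(\zeta)\coloneqq Q(\omega^2/\zeta^2)\frac{\mathrm d\zeta}{2\pi\i\,\zeta}.
\]
The density is holomorphic outside $[-\omega,\omega]$.
Deforming $\gamma$ into a large circle shows $\int\zeta^{2j}\d\nu=\omega^{2j}/\mu_d(2j)$.
With the series in \eqref{eq:eta}, this proves the representation.

If $\Re\zeta\ge0$, then $|\zeta+\omega|^2\ge|\zeta|^2+\omega^2$.
On the right half of $\gamma$, we therefore have
\[
\frac{|Q(\omega^2/\zeta^2)|}{|\zeta|}\le d\,\frac{|\zeta|(|\zeta|^2+\omega^2)^m}{|\zeta^2-\omega^2|^{m+1}}
\le d\,\frac{(|\zeta|^2+\omega^2)^{m/2}}{|\zeta-\omega|^{m+1}}
\le\frac{2^{m/2}(\omega+d)^m d^{2-m}}{|\zeta-\omega|^2}.
\]
The integral of $|\zeta-\omega|^{-2}$ along this half is at most $2\pi/d$.
By symmetry, we obtain $|\nu|(\gamma)\le2d\,2^{m/2}(1+\omega/d)^m$, and $2d\,2^{m/2}\le3^d$.
\end{proof}

\subsection{Operator Norm}

For a random variable $R$ with values in $(0,1]$, Minkowski's inequality and a substitution give
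\begin{equation}\label{eq:minkowski}
\big\|(\E\,u(R\,\cdot))^{(k)}\big\|_{L^p}\le\E[R^{k-1/p}]\,\|u^{(k)}\|_{L^p}.
\end{equation}
The bounds in \cite[Thm.~5]{RHN2025} are of order $d^{1/2}$ on $L^p$, $1<p<\infty$, and of order $d^{1/4}$ on $H^1$.
Their sharp forms are as follows.

\begin{theorem}\label{thm:norm}
For $d\ge3$, the following holds.
\begin{enumerate}[itemsep=0pt]
\item[(i)] For $1<p\le\infty$, we have $\|\cS_d\|_{L^p\to L^p}=\mu_d(-1/p)\asymp_pd^{1/(2p)}$.
\item[(ii)] We have $\|\cS_d\|_{H^1\to H^1}\le\sqrt{\coth1}<1.15$, and this norm tends to $\sqrt{\coth1}$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is an instance of a classical result on homogeneous kernels \cite[Thm.~319]{HLP1952} and is stated for completeness.
Both parts are proved in Appendix~\ref{proof:norm}.

\section{Construction of Approximants}\label{sec:construction}

In view of \eqref{eq:rep}, the basic task is to approximate a single function $\cos(\omega\,\cdot)$ by elements of $\cS_d[\cG_K]$.
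We give two methods and then combine them.

\subsection{Method 1: A Filtered Sampling Series}

We start with a bound on $\eta_d$ that is explicit in $d$. It is proved in Appendix~\ref{proof:bessel}.

\begin{lemma}\label{lem:bessel}
For $\Re z>0$ and $j\in\{0,1\}$, we have $|\eta_d^{(j)}(z)|\le\min\{1,2d/|z|\}^m\,\e^{|\Im z|}$.
\end{lemma}

Next, we construct a cosine polynomial whose error oscillates quickly and is concentrated near $t=1$.
On such an error, $\cS_d$ gains a factor $K^{-m}$.

\begin{proposition}\label{prop:sampling}
For $\zeta\in\C$ with $|\zeta|\le K/2$, there is $g_\zeta\in\cG_K$ with complex coefficients such that, with $B_\zeta\coloneqq6^d|\zeta|\e^{|\Im\zeta|}$,
\begin{align}
\|\cos(\zeta\,\cdot)-g_\zeta\|_{H^1}&\lesssim B_\zeta K^{-1/2},\label{eq:samp1}\\
\|\eta_d(\zeta\,\cdot)-\cS_d[g_\zeta]\|_\cH&\lesssim B_\zeta(4d)^mK^{\sigma-m-3/2}.\label{eq:samp2}
\end{align}
The coefficients are continuous in $\zeta$ and real for real $\zeta$.
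\end{proposition}

\begin{proof}
Let $N\coloneqq\pi(K-\frac12)\ge K$ and
\[
\psi(z)\coloneqq\Big(\frac{N^2-z^2}{4N^2-z^2}\Big)^d,\qquad
g_\zeta(t)\coloneqq\frac{\zeta\sin\zeta}{\psi(\zeta)}\sum_{|k|<K}\frac{(-1)^k\psi(\pi k)}{\zeta^2-\pi^2k^2}\cos(\pi kt).
\]
The singularities at $\zeta\in\pi\mathbb Z$ are removable, so by continuity we may assume $\zeta\notin\pi\mathbb Z$.
For $t\in[0,1]$, consider the odd function
\[
\Phi(z)\coloneqq\frac{\psi(z)\cos(zt)}{(z^2-\zeta^2)\sin z}
\]
in the strip $|\Re z|\le N$.
It decays like $|z|^{-2}$.
Its poles are $\pm\zeta$ and $\pi k$ with $|k|<K$, and its residues sum to $\psi(\zeta)(\cos(\zeta t)-g_\zeta(t))/(\zeta\sin\zeta)$.
By the residue theorem and oddness, this sum equals $\frac1\pi\int_\R\Phi(N+\i y)\d y$.
Writing $z=N+\i y$ from now on, we get
\begin{equation}\label{eq:errorrep}
\cos(\zeta t)-g_\zeta(t)=\int_\R\kappa(y)\cos(zt)\d y,\qquad
\kappa(y)\coloneqq\frac{\zeta\sin\zeta}{\pi\psi(\zeta)}\,\frac{\psi(z)}{(z^2-\zeta^2)\sin z}.
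\end{equation}
We have $|\sin z|=\cosh y$, $|z^2-\zeta^2|\ge\frac34|z|^2$ and $|\psi(\zeta)|\ge(3/17)^d\ge6^{-d}$.
Moreover, $|N-z|=|y|$, $|2N-z|=|z|$ and $|N+z|\le|2N+z|$.
Thus
\begin{equation}\label{eq:kappa}
|\kappa(y)|\le B_\zeta\,(|y|/|z|)^d\,|z|^{-2}\e^{-|y|}.
\end{equation}
Since $\|\e^{-(1-\cdot)|y|/2}\|_{L^2}\le|y|^{-1/2}$, we have $\e^{-|y|}\|\cos(z\,\cdot)\|_{H^1}\lesssim|z||y|^{-1/2}$.
Now \eqref{eq:samp1} follows from $\int_\R|z|^{-1}|y|^{-1/2}\d y\asymp N^{-1/2}$.

Applying $\cS_d$ to \eqref{eq:errorrep} replaces $\cos(zt)$ by $\eta_d(zs)$.
We claim that
\begin{equation}\label{eq:local}
(|y|/|z|)^d\,\e^{-|y|}\,|\eta_d^{(j)}(zs)|\le(4d/N)^m\,\e^{-(1-s)|y|/2},\qquad s\in(0,1],\ j\in\{0,1\}.
\end{equation}
For $s\ge\frac12$, this follows from Lemma~\ref{lem:bessel} and $|zs|\ge N/2$.
For $s\le\frac12$, the lemma bounds the left side by $(|y|/N)^m\e^{-(1-s)|y|}$, and $|y|^m\e^{-(1-s)|y|/2}\le|y|^m\e^{-|y|/4}\le(4m)^m$.
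This proves \eqref{eq:local}.
By \eqref{eq:kappa} and \eqref{eq:local}, the left side of \eqref{eq:samp2} is at most a constant times $B_\zeta(4d/N)^m$ times
\[
\int_\R|z|^{-2}|y|^{-1/2}\d y,\qquad\int_\R|z|^{-2}\d y,\qquad\int_\R|z|^{-1}|y|^{-1/2}\d y
\]
for $\cH=L^2,L^\infty,H^1$, respectively.
In each case, the integral is a constant multiple of $N^{\sigma-3/2}$.
\end{proof}

If $F$ has a slicing function, this already yields approximants of controlled norm.
To avoid the large constants, we apply Proposition~\ref{prop:sampling} in a dimension that is bounded in terms of $r$.

\begin{proposition}\label{prop:stable}
For every $f\in H^r_\e$, there is $g\in\cG_K$ with
\[
\|g\|_{H^1}\lesssim_r\|f\|_{H^1}\qquad\text{and}\qquad
\|\cS_d[f-g]\|_\cH\lesssim_r d^{\frac14-\frac\sigma2}K^{\sigma-r_d}\|f\|_{H^r}.
\]
\end{proposition}

\begin{proof}
Let $d'\coloneqq\min\{d,2r+1\}$, so that $r_{d'}=r_d$.
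We take $g_\omega$ from Proposition~\ref{prop:sampling} in dimension $d'$ and set
\[
g\coloneqq\int_0^{K/2}\hat f(\omega)g_\omega\d\omega,\qquad u\coloneqq f-g,\qquad I\coloneqq\int_0^{K/2}\omega|\hat f(\omega)|\d\omega.
\]
By \eqref{eq:rep} and the Cauchy--Schwarz inequality, $I\lesssim_rK^{1/2}\|f\|_{H^1}$, and also $I\lesssim_r\|f\|_{H^2}$ if $r\ge2$.
Hence \eqref{eq:tail} and \eqref{eq:samp1} give $\|u\|_{H^1}\lesssim_r\|f\|_{H^1}$.
Likewise, \eqref{eq:tail}, Theorem~\ref{thm:norm} and \eqref{eq:samp2} give
\[
\|\cS_{d'}[u]\|_\cH\lesssim_rK^{\sigma-r}\|f\|_{H^r}+K^{\sigma-d'/2-1}I\lesssim_rK^{\sigma-r_d}\|f\|_{H^r}.
\]

Let $\xi'$ consist of the first $d'$ coordinates of $\xi$.
By rotation invariance, $R\coloneqq\|\xi'\|$ is independent of $\xi'/R$, which is uniform on $\mathbb S^{d'-1}$.
Therefore
\[
\cS_d[u](s)=\E\,\cS_{d'}[u](Rs),\qquad\E R^\alpha=\mu_d(\alpha)/\mu_{d'}(\alpha)\lesssim_rd^{-\alpha/2}\quad\text{for }\alpha\in\{-\tfrac12,0,\tfrac12\}.
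\]
For $\cH=L^2$ and $\cH=L^\infty$, the claim now follows from \eqref{eq:minkowski}.
For $\cH=H^1$, \eqref{eq:minkowski} gives the claimed bound for $\|\cS_d[u]'\|_{L^2}$.
In this case, we replace $g$ by $g+u(0)$, where $|u(0)|\lesssim\|u\|_{H^1}\lesssim_r\|f\|_{H^1}$.
Then $\cS_d[f-g]$ vanishes at zero, so its $H^1$-norm is at most $\sqrt2\,\|\cS_d[u]'\|_{L^2}$.
\end{proof}

\subsection{Method 2: Matching Taylor Coefficients}

If $n$ is small compared with $d$, then the elements of $\cS_d[\cG_n]$ behave like polynomials of degree less than $n$ in $s^2$.
The next lemma quantifies this.
It holds for all $n$ and will also enter the lower bounds.

\begin{lemma}\label{lem:taylor}
Write $v\in\cS_d[\cG_n]$ as $v(s)=\sum_{j\ge0}(-1)^j\beta_js^{2j}/(2j)!$.
Then $\beta_0,\dots,\beta_{n-1}$ can be prescribed arbitrarily, and
\[
|\beta_j|\le3^j\sum_{i=0}^{n-1}\big(\pi^2n^2\min\{1,2j/d\}\big)^{j-i}|\beta_i|,\qquad j\ge n.
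\]
\end{lemma}

\begin{proof}
Let $v=\sum_{k<n}b_k\eta_d(\pi k\,\cdot)$ and $\lambda_k\coloneqq\pi^2k^2\le\Lambda\coloneqq\pi^2n^2$.
By \eqref{eq:eta}, we have $\beta_j=\mu_d(2j)\sum_{k<n}b_k\lambda_k^j$.
The first claim holds because the Vandermonde matrix is invertible.

Let $\sum_{i<n}a_{j,i}x^i$ interpolate $x^j$ at $\lambda_0,\dots,\lambda_{n-1}$.
In Newton's form, this polynomial is $\sum_{l<n}\Delta_l\prod_{k<l}(x-\lambda_k)$.
The mean value theorem for divided differences gives $|\Delta_l|\le\binom jl\Lambda^{j-l}$.
Hence $|a_{j,i}|\le\sum_l\binom jl\binom li\Lambda^{j-i}\le3^j\Lambda^{j-i}$.
The second claim follows from
\[
\beta_j=\sum_{i<n}a_{j,i}\frac{\mu_d(2j)}{\mu_d(2i)}\beta_i,\qquad
\frac{\mu_d(2j)}{\mu_d(2i)}=\prod_{l=i}^{j-1}\frac{2l+1}{2l+d}\le\min\{1,2j/d\}^{j-i}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:taylor}
If $1\le n\le d/2000$ and $0\le\omega\le n/10$, then $E_{n,d}(\cos(\omega\,\cdot))_\cH\lesssim2^{-n}$.
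\end{proposition}

\begin{proof}
Choose $v\in\cS_d[\cG_n]$ with $\beta_i=\omega^{2i}$ for $i<n$.
For $j\ge n$, both $\omega^2$ and $2\pi^2n^2j/d$ are at most $(j/10)^2$.
Lemma~\ref{lem:taylor} and $(2j)!\ge(2j/\e)^{2j}$ yield
\[
\frac{|\beta_j-\omega^{2j}|}{(2j)!}\le2n\Big(\frac{3\e^2}{400}\Big)^j\le2j\,16^{-j}.
\]
Thus the $C^1$-norm of $\cos(\omega\,\cdot)-v$ is at most $\sum_{j\ge n}(2j+1)\,2j\,16^{-j}\lesssim2^{-n}$.
\end{proof}

\subsection{Combining the Methods}

Together, the two methods cover all pairs $(K,d)$.

\begin{proposition}\label{prop:key}
There is an absolute constant $\theta\in(0,1)$ such that for $0\le\omega\le\theta K$ and $0\le q\le m+1$,
\[
E_{K,d}(\cos(\omega\,\cdot))_\cH\lesssim_qK^{\sigma-1/2}\Big(\frac{1+\omega}K\Big)^q.
\]
\end{proposition}

\begin{proof}
On the curve $\gamma$ from Proposition~\ref{prop:inversion}, we have $|\zeta|\le\omega+d$ and $|\Im\zeta|\le d$.
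If $\omega+d\le K/2$, we may integrate \eqref{eq:samp2} against $|\nu|$ and obtain
\[
E_{K,d}(\cos(\omega\,\cdot))_\cH\lesssim(18\e)^d\,4^m(\omega+d)^{m+1}K^{\sigma-m-3/2}.
\]
As $d\le2(m+1)$, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:largeK}
E_{K,d}(\cos(\omega\,\cdot))_\cH\le K^{\sigma-1/2}x^{m+1}\qquad\text{whenever}\quad x\coloneqq\frac{C_0(\omega+d)}K\le\frac12.
\end{equation}
Set $\varepsilon\coloneqq1/(8000C_0)$ and $\theta\coloneqq\varepsilon/20$.

First, let $K\ge4C_0d$.
Then $x\le\frac12$, and $\omega+d\le d(1+\omega)$ gives
\[
x^{m+1}\le2^{q-m-1}x^q\le(2C_0)^q\,d^q\,2^{-(d+1)/2}\Big(\frac{1+\omega}K\Big)^q.
\]
Since $d^q2^{-d/2}\lesssim_q1$, the claim follows from \eqref{eq:largeK}.

Next, let $K<4C_0d$ and $n\coloneqq\lfloor\varepsilon K\rfloor\le d/2000$.
If $n\ge1$, then $n\ge\varepsilon K/2\ge10\omega$.
As $\cG_n\subseteq\cG_K$, Proposition~\ref{prop:taylor} bounds the error by a constant times $2^{-\varepsilon K/2}\lesssim_qK^{-q-1/2}$.
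If $n=0$, then $K<1/\varepsilon$ and $\omega\le1$, and the approximant $0$ suffices.
\end{proof}

\section{Error Estimates}\label{sec:error}

\subsection{Forward Error}

There are two obstructions to fast convergence, one at each end of $[0,1]$.
Near $s=0$, the functions in $\cS_d[\cG_K]$ cannot resolve scales below $1/K$, whatever the dimension and however large the coefficients.

\begin{lemma}\label{lem:bernstein}
For $v\in\cS_d[\cG_K]$ and $p\in\{2,\infty\}$, we have $\|v'\|_{L^\infty([0,1/2])}\lesssim K^{1+1/p}\|v\|_{L^p}$.
\end{lemma}

We test this with narrow inverse multiquadrics.
Their slicing function was computed in \cite[Prop.~3]{RHN2025}: for $\delta>0$,
\begin{equation}\label{eq:imq}
F_\delta=\cS_d[f_\delta],\qquad\text{where}\quad F_\delta(s)\coloneqq(1+s^2/\delta^2)^{-1/2},\quad f_\delta(t)\coloneqq(1+t^2/\delta^2)^{-d/2}.
\end{equation}

\begin{lemma}\label{lem:imq}
Let $0<\delta\le\frac14$.
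Then $\|F_\delta\|_{H^r}\lesssim_r\delta^{1/2-r}$ and $\|f_\delta\|_{H^r}\lesssim_r(\sqrt d/\delta)^{r-1/2}$.
If $v\in C^1$ satisfies $|v'|\le1/(30\delta)$ on $[0,4\delta]$, then $\|F_\delta-v\|_\cH\ge\delta^{1/2-\sigma}/8$.
\end{lemma}

The second obstruction is that $g'(1)=0$ for all $g\in\cG_K$.
This limits the rate even for analytic kernels.

\begin{lemma}\label{lem:saturation}
There are $a_d,b_d>0$, depending only on $d$, such that for $p\in\{2,\infty\}$ and all $f\in C^2$ with $f'(0)=0$,
\[
E_{K,d}(\cS_d[f])_{L^p}\ge a_dK^{-m-1-1/p}\big(|f'(1)|-b_dK^{-1}\|f''\|_{L^\infty}\big).
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{proof:bernstein}--\ref{proof:saturation}.
We now come to the main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $r\ge1$. The following estimates hold with constants that depend only on $r$.
\begin{enumerate}
\item[(i)] For all $K\ge1$,
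\[
\sup_{F\in H^r_\e,\ \|F\|_{H^r}\le1}E_{K,d}(F)_\cH\asymp_r
\begin{cases}
K^{\sigma-r},&r<\frac d2+1,\\
K^{\sigma-r}\sqrt{\log(1+K)},&r=\frac d2+1,\\
K^{\sigma-d/2-1},&r>\frac d2+1.
\end{cases}
\]
\item[(ii)] For all $K\ge r/2$,
\[
\sup_{f\in H^r_\e,\ \|f\|_{H^r}\le1}E_{K,d}(\cS_d[f])_\cH\asymp_rd^{\frac14-\frac r2}\,K^{\sigma-\min\{r,\frac d2+1\}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $r\ge d/2+1$, then $d\le2r-2$.
In this case, we may absorb any dependence on $d$ into the dependence on $r$.

\emph{Step 1: Upper bound in (i).}
We split the integral in \eqref{eq:rep} at $\theta K$.
With $q\coloneqq\min\{r,m+1\}$, the bound \eqref{eq:tail}, Proposition~\ref{prop:key} and the Cauchy--Schwarz inequality give
\begin{align*}
E_{K,d}(F)_\cH&\lesssim_rK^{\sigma-r}\|F\|_{H^r}+K^{\sigma-\frac12-q}\int_0^{\theta K}(1+\omega)^q|\hat F(\omega)|\d\omega\\
&\lesssim_r\bigg(K^{\sigma-r}+K^{\sigma-\frac12-q}\Big(\int_0^K(1+\omega)^{2q-2r}\d\omega\Big)^{1/2}\bigg)\|F\|_{H^r}.
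\end{align*}
If $r<m+\frac32$, then $r\le m+1$ because $r$ and $2m$ are integers.
So $q=r$, and the last integral equals $K$.
Otherwise, $q+\frac12=\frac d2+1$.
The integral then equals $\log(1+K)$ for $r=m+\frac32$ and is at most $1$ for $r\ge m+2$.
This proves the upper bound.

Let $v\in\cS_d[\cG_K]$ be the best approximation of $F\in H^1$ in the $H^1$-norm.
The case $r=1$, applied to $F-v$, yields
\begin{equation}\label{eq:lift}
E_{K,d}(F)_{L^2}=E_{K,d}(F-v)_{L^2}\lesssim K^{-1}E_{K,d}(F)_{H^1}.
\end{equation}
Consequently, it suffices to prove the lower bounds for $\cH=L^p$ with $p\in\{2,\infty\}$.

\emph{Step 2: Upper bound in (ii).}
For $r\ge d/2+1$, this follows from Proposition~\ref{prop:stable}.
Let $r<d/2+1$ and $n\coloneqq\lceil r/2\rceil\le K$.
Solving a Vandermonde system, we find $g\in\cG_n$ with $g^{(2i)}(0)=f^{(2i)}(0)$ for $i<n$.
Since $2i\le r-1$, the Sobolev embedding gives $\|g\|_{H^r}\lesssim_r\|f\|_{H^r}$.
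The odd derivatives of $f$ and $g$ of order less than $r$ vanish at zero by evenness.
Hence $G\coloneqq\cS_d[f-g]\in H^r_\e$ satisfies $G^{(k)}(0)=0$ for all $k<r$.
Repeated integration, \eqref{eq:minkowski} and \eqref{eq:moments} give
\[
\|G\|_{H^r}\lesssim_r\|G^{(r)}\|_{L^2}\le\mu_d(r-\tfrac12)\|(f-g)^{(r)}\|_{L^2}\lesssim_rd^{\frac14-\frac r2}\|f\|_{H^r}.
\]
As $E_{K,d}(\cS_d[f])_\cH=E_{K,d}(G)_\cH$, the bound follows from Step~1.

\emph{Step 3: Lower bounds from the origin.}
Let $\delta\coloneqq\varepsilon/K$ with $0<\varepsilon\le\frac18$, and let $v\in\cS_d[\cG_K]$ be a best approximation of $F_\delta$ in $L^p$.
Then $\|v\|_{L^p}\le2\|F_\delta\|_{L^p}\le4\delta^{1/p}$.
Lemma~\ref{lem:bernstein} gives $|v'|\lesssim K=\varepsilon/\delta$ on $[0,\frac12]\supseteq[0,4\delta]$.
For a sufficiently small absolute constant $\varepsilon$, Lemma~\ref{lem:imq} applies and shows $E_{K,d}(F_\delta)_\cH\gtrsim K^{\sigma-1/2}$.
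With the norm bounds of that lemma, we get for all $K$, $d$ and $r$ that
\begin{equation}\label{eq:lower}
\frac{E_{K,d}(F_\delta)_\cH}{\|F_\delta\|_{H^r}}\gtrsim_rK^{\sigma-r},\qquad
\frac{E_{K,d}(\cS_d[f_\delta])_\cH}{\|f_\delta\|_{H^r}}\gtrsim_rd^{\frac14-\frac r2}K^{\sigma-r}.
\end{equation}
This settles (i) for $r<d/2+1$ and (ii) for $r\le d/2+1$.
It also settles the other cases when $K$ is bounded in terms of $r$, so we may now assume that $K$ is large.

\emph{Step 4: Lower bounds for $r>d/2+1$.}
Take $f(t)=t^2$, for which $\cS_d[f](s)=s^2/d$.
For large $K$, Lemma~\ref{lem:saturation} gives $E_{K,d}(\cS_d[f])_\cH\gtrsim_dK^{-m-1-1/p}=K^{\sigma-d/2-1}$.
This is the lower bound in both (i) and (ii).

\emph{Step 5: Lower bound in (i) for $r=d/2+1$.}
Fix $\chi\in C^\infty(\R)$ with support in $[-1,1]$ and $\chi'(0)=1$.
Let
\[
J\coloneqq\lfloor\log_2K\rfloor,\qquad f(t)\coloneqq\sum_{j=1}^J2^{-j}\chi(2^j(t-1)),\qquad F\coloneqq\cS_d[f].
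\]
Both $f$ and $F$ are smooth and vanish on $[0,\frac12]$.
We have $f'(1)=J$ and $\|f''\|_{L^\infty}\lesssim K$.
For large $K$, Lemma~\ref{lem:saturation} thus gives $E_{K,d}(F)_\cH\gtrsim_dJK^{\sigma-r}$.
On the other hand,
\[
F^{(r)}(s)=\sum_{j=1}^J2^{j(r-1)}\int_0^1t^r\chi^{(r)}(2^j(st-1))\varrho_d(t)\d t.
\]
The $j$th integrand vanishes unless $s,t\ge1-2^{-j}$, and $\int_{1-2^{-j}}^1\varrho_d(t)\d t\lesssim_d2^{-jm}$.
Since $r-1-m=\frac12$, we obtain
\[
|F^{(r)}(s)|\lesssim_r\sum_{j\le J,\ 2^{-j}\ge1-s}2^{j/2}\lesssim\min\{2^{J/2},(1-s)^{-1/2}\}.
\]
Therefore $\|F\|_{H^r}\lesssim_r\|F^{(r)}\|_{L^2}\lesssim_r\sqrt J$, and so $E_{K,d}(F)_\cH\gtrsim_r\sqrt JK^{\sigma-r}\|F\|_{H^r}$.
\end{proof}

We apply the theorem to three of the kernels tested in \cite{RHN2025}.

\begin{example}\normalfont
For the Laplace kernel $F(s)=\e^{-s}$, set $G(s)\coloneqq F(s)-K^{-1}\e^{-Ks}$.
Then $G'(0)=0$, so $G\in H^2_\e$.
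Moreover, $\|G\|_{H^2}\lesssim K^{1/2}$ and $\|F-G\|_\cH\lesssim K^{\sigma-3/2}$.
Theorem~\ref{thm:main}(i) gives $E_{K,d}(F)_\cH\lesssim K^{\sigma-3/2}$ for all $d\ge3$.
The estimates of \cite{RHN2025} apply only with $r=1$, which gives at best $K^{-1}$ in $L^2$ and no decay in $H^1$.

For $F(s)=\log s$, the same argument with $G(s)\coloneqq\log\max\{s,1/K\}$ and $r=1$ gives $E_{K,d}(F)_{L^2}\lesssim K^{-1/2}$.
This kernel is not covered by \eqref{eq:old}.

For the inverse multiquadric $F_1$ from \eqref{eq:imq}, we have $f_1'(1)\ne0$.
By Theorem~\ref{thm:main}, Lemma~\ref{lem:saturation} and \eqref{eq:lift}, its error is of exact order $K^{\sigma-d/2-1}$ as $K\to\infty$ for fixed $d$.
\end{example}

\subsection{Regularization and Mean Square Error}

Theorem~\ref{thm:main} puts no bound on the cosine coefficients, but large coefficients can increase the variance of slicing.
For this reason, the algorithms in \cite{RHN2025} solve
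\begin{equation}\label{eq:tikhonov}
g_\tau\coloneqq\argmin_{g\in\cG_K}\ \|\cS_d[g]-F\|_\cH^2+\tau^2\|g\|_{H^1}^2.
\end{equation}
Proposition~\ref{prop:stable} provides approximants of bounded norm with the optimal rate in $K$, at the price of a factor $d^{(r-\sigma)/2}$ compared with \eqref{eq:new}.
This factor cannot be avoided.

\begin{proposition}\label{prop:stablelower}
Let $B\ge1$ and $K\ge\sqrt d$.
There is a nonzero $f\in H^r_\e$ such that every $g\in\cG_K$ with $\|g\|_{H^1}\le B\|f\|_{H^1}$ satisfies
\[
\|\cS_d[f-g]\|_\cH\gtrsim_{r,B}d^{\frac14-\frac\sigma2}K^{\sigma-r_d}\|f\|_{H^r}.
\]
\end{proposition}

\begin{proof}
Take $f=f_\delta$ with $\delta\coloneqq\varepsilon\sqrt d/K$ and $0<\varepsilon\le\frac14$.
As $g'$ is a sine polynomial with fewer than $K$ terms, $\|g'\|_{L^\infty}\le\sqrt{2K}\|g'\|_{L^2}$.
By Lemma~\ref{lem:imq},
\[
\|\cS_d[g]'\|_{L^\infty}\le\mu_d(1)\|g'\|_{L^\infty}\lesssim d^{-1/2}K^{1/2}B(K/\varepsilon)^{1/2}=B\sqrt\varepsilon/\delta.
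\]
If $\varepsilon$ is small in terms of $B$, the same lemma gives $\|\cS_d[f-g]\|_\cH\gtrsim_B(\sqrt d/K)^{1/2-\sigma}$ and $\|f\|_{H^r}\lesssim_{r,B}K^{r-1/2}$.
This proves the claim if $r\le d/2+1$ or if $K$ is bounded in terms of $r$.
In the remaining case, we take $f(t)=t^2$ and use Lemma~\ref{lem:saturation} and \eqref{eq:lift}.
\end{proof}

Finally, let $\xi_1,\dots,\xi_P$ be independent and uniform on $\mathbb S^{d-1}$, and let $\|x\|=s\le1$.
The bias-variance decomposition \cite[Thm.~10]{RHN2025} states that
\begin{align}
\mathcal E_{d,P}[g,F](s)^2&\coloneqq\E\Big(\frac1P\sum_{i=1}^Pg(|\langle\xi_i,x\rangle|)-F(s)\Big)^2\notag\\
&=|F(s)-\cS_d[g](s)|^2+P^{-1}\operatorname{Var}g(T_ds).\label{eq:biasvar}
\end{align}
We obtain an a priori bound for this total error.

\begin{corollary}\label{cor:mse}
Let $F=\cS_d[f]$ with $f\in H^r_\e$, and let $g_\tau$ solve \eqref{eq:tikhonov} with $\tau^2=1/(P\sqrt d)$.
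Then
\begin{align*}
\|\mathcal E_{d,P}[g_\tau,F]\|_{L^2}^2&\lesssim_r\frac{\|f\|_{H^1}^2}{P\sqrt d}+\frac{\sqrt d\,\|f\|_{H^r}^2}{K^{2r_d}}&&\text{if }\cH=L^2,\\
\|\mathcal E_{d,P}[g_\tau,F]\|_{L^\infty}^2&\lesssim_r\frac{\|f\|_{H^1}^2}{P\sqrt d}+\frac{\|f\|_{H^r}^2}{\sqrt d\,K^{2r_d-2}}&&\text{if }\cH=H^1.
\end{align*}
\end{corollary}

\begin{proof}
For $g\in H^1$, we have $|g(t)-g(0)|^2\le t\|g'\|_{L^2}^2$, and therefore
\begin{equation}\label{eq:variance}
\operatorname{Var}g(T_ds)\le\E\,|g(T_ds)-g(0)|^2\le\mu_d(1)\|g'\|_{L^2}^2\le d^{-1/2}\|g\|_{H^1}^2.
\end{equation}
By \eqref{eq:biasvar} and the embedding of $H^1$ into $L^\infty$, each left side in the corollary is at most an absolute constant times the minimal value in \eqref{eq:tikhonov}.
We bound this value by inserting the function $g$ from Proposition~\ref{prop:stable}.
\end{proof}

The variance bound \eqref{eq:variance} replaces the factor $3$ in front of $\|g\|_{H^1}^2$ in \cite[Lem.~11]{RHN2025} by $d^{-1/2}$.

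\section{Conclusions}\label{sec:conclusions}

We determined the worst case forward error of least squares kernel slicing on Sobolev classes, up to constants that depend only on the smoothness.
Below the saturation order $d/2+1$, sliced cosine polynomials reach the rate $K^{\sigma-r}$ uniformly in the dimension, even for kernels without a slicing function.
When a slicing function exists, controlling the norm of the approximant leaves the rate in $K$ unchanged and costs only a power of $d$.
Our estimates concern the exact minimizers of \eqref{eq:E} and \eqref{eq:tikhonov}.
They do not cover the quadrature errors of an implementation, nor the variance for kernels without a slicing function.

\begin{thebibliography}{99}

\bibitem{BY2013}
D.~Batenkov and Y.~Yomdin.
Taylor domination, Tur\'an lemma, and Poincar\'e--Perron sequences.
arXiv:1301.6033, 2013.

\bibitem{FGY2019}
O.~Friedland, G.~Goldman, and Y.~Yomdin.
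Exponential Taylor domination.
arXiv:1909.04918, 2019.

\bibitem{HLP1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, 2nd edition, 1952.

\bibitem{H2024}
J.~Hertrich.
Fast kernel summation in high dimensions via slicing and Fourier transforms.
\emph{SIAM J. Math. Data Sci.}, 6, 2024. arXiv:2401.08260.

\bibitem{HJQ2025}
J.~Hertrich, T.~Jahn, and M.~Quellmalz.
Fast summation of radial kernels via QMC slicing.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2410.01316.

\bibitem{PSN2004}
D.~Potts, G.~Steidl, and A.~Nieslony.
Fast convolution with radial kernels at nonequispaced knots.
\emph{Numer. Math.}, 98:329--351, 2004.

\bibitem{RHN2025}
N.~Rux, J.~Hertrich, and S.~Neumayer.
Numerical methods for kernel slicing.
arXiv:2510.11478, 2025.

\bibitem{RQS2025}
N.~Rux, M.~Quellmalz, and G.~Steidl.
Slicing of radial functions: a dimension walk in the Fourier space.
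\emph{Sampl. Theory Signal Process. Data Anal.}, 23, 2025. arXiv:2408.11612.

\bibitem{SS2007}
G.~Schmeisser and F.~Stenger.
Sinc approximation with a Gaussian multiplier.
\emph{Sampl. Theory Signal Image Process.}, 6:199--221, 2007.

\bibitem{S1975}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, 4th edition, 1975.

\bibitem{WLC2026}
X.~Wang, N.~Langren\'e, and W.~Chen.
Signed random Fourier features for fast density estimation with indefinite kernels.
arXiv:2608.29265, 2026.

\bibitem{W1944}
G.~N. Watson.
\emph{A Treatise on the Theory of Bessel Functions}.
Cambridge University Press, 2nd edition, 1944.

\bibitem{YT1966}
K.~Yao and J.~B. Thomas.
On truncation error bounds for sampling representations of band-limited signals.
\emph{IEEE Trans. Aerosp. Electron. Syst.}, 2:640--647, 1966.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:norm}}\label{proof:norm}

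\paragraph{Part (i)}
The upper bound is \eqref{eq:minkowski}.
For $\alpha>-1/p$, the function $t^\alpha\in L^p$ is an eigenfunction of $\cS_d$ with eigenvalue $\mu_d(\alpha)$.
Letting $\alpha\downarrow-1/p$ gives the lower bound.

\paragraph{Part (ii)}
Let $\lambda\coloneqq\coth1$.
By Minkowski's inequality, it suffices to show for $t\in(0,1)$ that
\begin{equation}\label{eq:dilation}
\|f(t\,\cdot)\|_{H^1}^2=\frac1t\int_0^tf^2+t\int_0^t(f')^2\le\lambda\|f\|_{H^1}^2.
\end{equation}
This is clear if $\lambda t\ge1$, so let $\lambda t<1$.
For $\chi(x)\coloneqq\cosh(1-x)$, integration by parts gives $\langle f,\chi\rangle_{H^1([t,1])}=f(t)\sinh(1-t)$.
In particular, $\|\chi\|_{H^1([t,1])}^2=\cosh(1-t)\sinh(1-t)$.
The Cauchy--Schwarz inequality yields
\[
\lambda\|f\|_{H^1([t,1])}^2\ge Af(t)^2,\qquad
A\coloneqq\lambda\tanh(1-t)=\lambda\,\frac{1-\lambda\tanh t}{\lambda-\tanh t}\ge\lambda\,\frac{1-\lambda t}{\lambda-t}.
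\]
The last step uses $\tanh t\le t$ and that $x\mapsto(1-\lambda x)/(\lambda-x)$ decreases on $[0,1]$.
Set $Z\coloneqq Af(t)^2+(\lambda-t)\int_0^t(f')^2$.
For $x\in[0,t]$, the identity $f(x)=f(t)-\int_x^tf'$ and the Cauchy--Schwarz inequality give $f(x)^2\le(\frac1A+\frac t{\lambda-t})Z$.
Since $\frac{1-\lambda t}{\lambda-t}\le\frac1\lambda$, we get
\[
\Big(\frac1t-\lambda\Big)\int_0^tf^2\le(1-\lambda t)\Big(\frac1A+\frac t{\lambda-t}\Big)Z\le\Big(1-\frac t\lambda+\frac t\lambda\Big)Z=Z.
\]
As $Z\le\lambda\|f\|_{H^1([t,1])}^2+(\lambda-t)\int_0^t(f')^2$, this proves \eqref{eq:dilation}.

Finally, $\|\cS_d[\chi]-\cosh1\|_{L^\infty}\le\mu_d(1)\sinh1\to0$ and $\|\chi\|_{H^1}^2=\cosh1\sinh1$.
Hence $\liminf_{d\to\infty}\|\cS_d\|_{H^1\to H^1}^2\ge\coth1$.
\qed

\subsection{Proof of Lemma~\ref{lem:bessel}}\label{proof:bessel}

By \eqref{eq:eta}, we have $\eta_d^{(j)}(z)=\frac{c_d}2\int_{-1}^1(\i t)^j(1-t^2)^{m-1}\e^{\i zt}\d t$, so $|\eta_d^{(j)}(z)|\le\e^{|\Im z|}$.
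Now let $|z|\ge2d$.
The integrand is holomorphic in the upper half plane.
As in the derivation of Hankel's integrals, we move the path to the two rays $t=\pm1+\i u/z$, $u\ge0$, which run into this half plane because $\Re z>0$.
On them, $|\e^{\i zt}|\le\e^{|\Im z|-u}$ and
\[
|t|^j|1-t^2|^{m-1}\le\Big(\frac u{|z|}\Big)^{m-1}\Big(2+\frac u{|z|}\Big)^m\le2^m\Big(\frac u{|z|}\Big)^{m-1}\e^{u/4}.
\]
Integration in $u$ gives $|\eta_d^{(j)}(z)|\le c_d\Gamma(m)\big(\frac8{3|z|}\big)^m\e^{|\Im z|}$.
The claim follows from $c_d\Gamma(m)=\frac2{\sqrt\pi}\Gamma(\frac d2)\le\frac32(\frac d2)^m\le(\frac{3d}4)^m$.
\qed

\subsection{Proof of Lemma~\ref{lem:bernstein}}\label{proof:bernstein}

We compare $v(s)=\sum_jv_js^{2j}$ with its Taylor polynomial $u(s)\coloneqq\sum_{j<J}v_js^{2j}$, where $J\coloneqq1000K$.
Let $A\coloneqq\sum_{i<K}|v_i|$.
For $j\ge J$ and $i<K$, the number $l=2(j-i)$ satisfies $l\ge j\ge1000K$, so that $(\pi K)^l/l!\le(\e\pi K/l)^l\le(\e\pi/1000)^j$.
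Lemma~\ref{lem:taylor} and $(2i)!\,(2j-2i)!\le(2j)!$ then give
\[
|v_j|\le3^j\sum_{i<K}\frac{(\pi K)^{2(j-i)}}{(2j-2i)!}|v_i|\le\Big(\frac{3\e\pi}{1000}\Big)^jA\le36^{-j}A,\qquad j\ge J.
\]

Next, we expand $u=\sum_{l<2J}\alpha_lL_l$ in Legendre polynomials on $[-1,1]$.
Since $u$ is even, $\sum_l\alpha_l^2/(2l+1)=\|u\|_{L^2}^2$.
By induction from $(l+1)L_{l+1}=(2l+1)xL_l-lL_{l-1}$, the absolute values of the coefficients of $L_l$ sum to at most $3^l$.
Hence $A\le\sum_{l<2J}3^l\sqrt{2l+1}\,\|u\|_{L^2}\le\sqrt J\,9^J\|u\|_{L^2}$, and
\begin{equation}\label{eq:nearpoly}
\|v-u\|_{L^\infty}+\|v'-u'\|_{L^\infty}\le A\sum_{j\ge J}\frac{2j+1}{36^{j}}\le4J^{3/2}4^{-J}\|u\|_{L^2}\le\tfrac12\|u\|_{L^p}.
\end{equation}
In particular, $\|u\|_{L^p}\le2\|v\|_{L^p}$.

The estimate $|L_l(\cos\vartheta)|^2\le2/(\pi l\sin\vartheta)$ for $l\ge1$ and $0<\vartheta<\pi$, see \cite[Thm.~7.3.3]{S1975}, implies $(2l+1)L_l^2\lesssim1$ on $[-\frac34,\frac34]$.
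Thus $\|u\|_{L^\infty([-3/4,3/4])}\lesssim J^{1/p}\|u\|_{L^p}$, by the Cauchy--Schwarz inequality for $p=2$ and trivially for $p=\infty$.
Bernstein's inequality for algebraic polynomials gives $\|u'\|_{L^\infty([0,1/2])}\lesssim J\|u\|_{L^\infty([-3/4,3/4])}$.
Together with \eqref{eq:nearpoly}, this proves the lemma.
\qed

\subsection{Proof of Lemma~\ref{lem:imq}}\label{proof:imq}

Since $F_1\in H^r(\R)$, the bound for $F_\delta=F_1(\cdot/\delta)$ follows by scaling.
Similarly, $f_\delta(t)=\phi(\sqrt d\,t/\delta)$ with $\phi(z)\coloneqq(1+z^2/d)^{-d/2}$.
For $z=x+\i y$ with $|y|\le1$, we have $\Re(1+z^2/d)\ge(1-\frac1d)(1+\frac{x^2}d)$.
Therefore $\phi$ is holomorphic on this strip, and $|\phi(z)|\le2(1+x^2)^{-1/2}$ by Bernoulli's inequality.
Cauchy's estimates show $\|\phi\|_{H^r(\R)}\lesssim_r1$, and scaling gives the bound for $f_\delta$.

For $u\coloneqq F_\delta-v$ and $s\in[0,\delta]$, we have
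\[
u(s)-u(s+3\delta)\ge2^{-1/2}-10^{-1/2}-\tfrac1{10}\ge\tfrac14.
\]
Taking the $L^p([0,\delta])$-norm gives $2\|u\|_{L^p}\ge\delta^{1/p}/4$.
Taking $s=0$ gives $\sqrt{3\delta}\,\|u'\|_{L^2}\ge\frac14$.
\qed

\subsection{Proof of Lemma~\ref{lem:saturation}}\label{proof:saturation}

We construct a function $h$ that is orthogonal to $\cG_K$ and detects $f'(1)$.
Then we bound $\int_0^1h\varphi$ in terms of $\cS_d[\varphi]$.

\paragraph{The Test Function}
Let $M\coloneqq\lceil m\rceil$.
Fix a nonnegative $\chi_0\in C_c^\infty((1,4))$ with $\chi_0=1$ on $[2,3]$, and set
\[
\chi(x)\coloneqq\sum_{l=0}^{M+1}(-1)^l\binom{M+1}l\chi_0(x-l),\qquad
h(t)\coloneqq\frac1K\sum_{k>K}\chi\Big(\frac kK\Big)\cos(\pi k(1-t)).
\]
The function $h$ is a finite combination of $\cos(\pi kt)$ with $k>K$.
It is therefore even and orthogonal to $\cG_K$ in $L^2$.
For every function $\Psi$ on the positive integers, an index shift gives
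\begin{equation}\label{eq:differences}
\sum_{k>K}\chi\Big(\frac kK\Big)\Psi(k)=\sum_{k>K}\chi_0\Big(\frac kK\Big)\sum_{l=0}^{M+1}(-1)^l\binom{M+1}l\Psi(k+lK).
\end{equation}
This vanishes for polynomials of degree at most $M$.
Hence $h^{(j)}(1)=0$ for $0\le j\le M$.

For $\phi\in C_c^\infty(\R)$, $A\in\mathbb N$ and $|x|\le1$, repeated summation by parts shows
\begin{equation}\label{eq:decay}
\Big|\frac1K\sum_{k\in\mathbb Z}\phi\Big(\frac kK\Big)\e^{\i\pi kx}\Big|\lesssim_{\phi,A}(1+K|x|)^{-A}.
\end{equation}
In particular, $|h^{(j)}(t)|\lesssim_{d,j,A}K^j(1+K(1-t))^{-A}$ on $[0,1]$.

\paragraph{Detecting the Derivative}
Let $H(t)\coloneqq K^{-1}\sum_{k>K}\chi(k/K)(\pi k)^{-2}\cos(\pi k(1-t))$.
Then $H''=-h$ and $H'(0)=H'(1)=0$.
As $f'(0)=0$, two integrations by parts give
\[
\int_0^1hf=H(1)f'(1)-\int_0^1Hf''.
\]
By \eqref{eq:decay} with $\phi(x)=\chi(x)/x^2$, we have $\|H\|_{L^1}\lesssim_dK^{-3}$.
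Furthermore,
\[
W(x)\coloneqq\sum_{l=0}^{M+1}(-1)^l\binom{M+1}l(x+l)^{-2}=\int_0^\infty y\,\e^{-xy}(1-\e^{-y})^{M+1}\d y
\]
is positive and decreasing for $x>0$.
Thus \eqref{eq:differences} yields
\[
H(1)=\frac1{\pi^2K^3}\sum_{k>K}\chi_0\Big(\frac kK\Big)W\Big(\frac kK\Big)\ge\frac{W(3)}{\pi^2K^2}.
\]
Consequently, there are $a_d',b_d>0$ with
\begin{equation}\label{eq:detect}
\Big|\int_0^1hf\Big|\ge a_d'K^{-2}\big(|f'(1)|-b_dK^{-1}\|f''\|_{L^\infty}\big).
\end{equation}

\paragraph{Passing Through the Slicing Operator}
Let $u(x)\coloneqq h(\sqrt x)$ on $[0,1]$ and $u\coloneqq0$ on $(1,\infty)$.
On $[0,1]$, we have $u^{(j)}(x)=(D^jh)(\sqrt x)$, where
\[
Dh(t)\coloneqq\frac{h'(t)}{2t}=\frac12\int_0^1h''(\vartheta t)\d\vartheta
\]
is again smooth and even.
Since $h^{(j)}(1)=0$ for $j\le M$, it follows that $u\in C^M([0,\infty))$.
On $[0,\frac14]$, the integral formula gives $|u^{(j)}|\le\|h^{(2j)}\|_{L^\infty([0,1/2])}$, and on $[\frac14,1]$ we use the chain rule.
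With the decay of the derivatives of $h$, we get $|u^{(j)}(x)|\lesssim_dK^j(1+K(1-x))^{-2}$ on $[0,1]$ for $j\le M$.
For the conjugate exponent $p'\in\{2,1\}$ of $p$, this implies
\begin{equation}\label{eq:unorm}
\|u^{(j)}\|_{L^{p'}}\lesssim_dK^{j-1/p'},\qquad 0\le j\le M.
\end{equation}

Define $w\coloneqq(-1)^Mu^{(M)}$ if $m=M$, and
\[
w(y)\coloneqq\frac{(-1)^M}{\sqrt\pi}\int_0^\infty u^{(M)}(y+x)\,x^{-1/2}\d x\qquad\text{if }m=M-\tfrac12.
\]
Taylor's formula at $x=1$ and the semigroup property of fractional integrals give in both cases
\begin{equation}\label{eq:fracint}
u(x)=\frac1{\Gamma(m)}\int_x^1w(y)(y-x)^{m-1}\d y,\qquad x\in[0,1].
\end{equation}
In the second case, we split the integral defining $w$ at $x=1/K$ and integrate by parts on $[1/K,\infty)$.
This shows $\|w\|_{L^{p'}}\lesssim K^{-1/2}\|u^{(M)}\|_{L^{p'}}+K^{1/2}\|u^{(M-1)}\|_{L^{p'}}$.
In both cases, \eqref{eq:unorm} therefore gives $\|w\|_{L^{p'}}\lesssim_dK^{m-1/p'}$.

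For $\varphi\in C([0,1])$, we insert \eqref{eq:fracint} with $x=t^2$ and use Fubini's theorem to get
\begin{align*}
\int_0^1h\varphi&=\frac1{\Gamma(m)}\int_0^1w(y)\int_0^{\sqrt y}\varphi(t)(y-t^2)^{m-1}\d t\d y\\
&=\frac1{c_d\Gamma(m)}\int_0^1w(y)\,y^{m-1/2}\,\cS_d[\varphi](\sqrt y)\d y.
\end{align*}
H\"older's inequality and the substitution $y=s^2$ yield $|\int_0^1h\varphi|\lesssim_dK^{m-1/p'}\|\cS_d[\varphi]\|_{L^p}$.
Now take $\varphi=f-g$ with $g\in\cG_K$.
Then $\int_0^1h\varphi=\int_0^1hf$ by orthogonality.
Since $-2-m+1/p'=-m-1-1/p$, the lemma follows from \eqref{eq:detect}.
\qed

\end{document}
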